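# Deadline-Independent Control of Markov Decision Processes with a Fixed Number of Nested or Recurring Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control of a Markov decision process (MDP) under deadlines that are written in binary, may overlap, and may be restarted any number of times. For every fixed number of clocks, we give a fully polynomial-time approximation scheme for the maximal probability of satisfying a deterministic automaton whose clocks are bounded only from above. The scheme also handles nondeterministic automata of fixed width. These cover time window temporal logic (TWTL) when negation is restricted to atomic propositions, concatenation is read as concatenation of languages, and the formula is fixed except for its deadlines. The error is relative, no deadline is extended, and the running time does not depend on the deadlines beyond reading them. The main ingredient is a stability theorem: shortening all deadlines by an inverse-polynomial fraction changes the optimal probability by a factor close to one. If a release time is also given in binary, approximation becomes NP-hard.

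## I. Introduction

Temporal logics are a standard way of telling a robot what to do, and automata are a standard way of turning such a specification into a policy [2]. Many missions come with deadlines. For example,

- within $b_1$ steps, collect a sample at $A$ and deliver it to $B$ at most $b_2$ steps after collecting it, trying as often as necessary;
- until the mission ends, answer every request within $b_3$ steps;
- never stay away from the charger for more than $b_4$ steps.

Vasile, Aksaray and Belta [1] proposed *time window temporal logic* (TWTL) for tasks of the first kind. A central aim of their framework is that the cost of synthesis, including the search for the smallest achievable *temporal relaxation*, should not grow with the deadlines. Their systems are non-probabilistic.

In a Markov decision process (MDP), every additional step may raise the probability of success, and the problem is much harder. For a single deadline written in binary, deciding whether a given first action is optimal is EXPTIME-hard [3]. Related lower bounds are known for cost budgets [4] and for probabilistic timed automata with two clocks [5]. Existing algorithms for richer timed specifications store or enumerate the elapsed time [6–8], so they are exponential in the bit length of the deadlines.

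In this paper, we show that independence from the deadlines is recovered if a factor $1-\varepsilon$ of the optimal probability is given up. Specifications are automata with a fixed number of resettable clocks, each subject to an upper bound. They may be deterministic, or nondeterministic of fixed *width*, which means that only boundedly many runs need to be tracked at a time.

Replacing a clock by a coarse timer is a familiar idea. Examples are the Erlang randomization of a horizon [9] and the alternating-color technique for prompt specifications [10, 11]. Such a replacement solves the problem for perturbed deadlines, and one must then prove that the perturbation hardly changes the optimum.

For one deadline that starts once, the optimum at each state is a monotone function of a single variable. In that setting, an $N$-state Markov chain first hits a given state at time $t$ with probability at most $N/t$ [12], and adaptive discretization yields near-optimal routing policies [13]. With restarts, a run may face exponentially many instances of a deadline, so the errors of individual instances cannot be added up. A policy may also exploit the exact offsets between several clocks. Our analysis deals with both effects.

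The main contributions of this paper are: 1) a stability theorem for the optimal probability, for a fixed number of clocks and fixed width; 2) under the same assumptions, a deadline-independent algorithm that computes a near-optimal finite-memory policy; 3) its application to synthesis and minimal relaxation for fixed TWTL templates, under the semantics of Sec. III; 4) its extension to never-ending missions given by deterministic parity automata with a fixed number of clocks; and 5) NP-hardness of approximation when a release time is written in binary or the number of clocks is unbounded.

## II. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $y^+=\max(y,0)$. Vectors are compared componentwise.

**Definition II.1 (MDP).** An MDP is a tuple $\mathcal M=(X,x_0,U,P,h)$, where $X$ and $U$ are finite sets of states and actions, $x_0$ is the initial state, $P(x,u,\cdot)$ is a rational probability distribution on $X$, and $h:X\to\Sigma$ is a labeling.

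Every transition takes one time step. Policies may be randomized and history dependent. A trajectory $x_0x_1\dots$ generates the word $h(x_1)h(x_2)\dots$. The label of $x_0$ can be included by adding a fresh initial state.

We use the following facts about finite MDPs [2, Ch. 10]. Maximal reachability probabilities satisfy the Bellman equations. One stationary policy attains them from all states, and it can be computed in polynomial time.

**Definition II.2 (Deadline automaton).** A deadline automaton with $m\ge1$ clocks is a tuple $\mathcal A=(Q,q_0,\Sigma,\Delta,F)$, where $Q$ is a finite set of states, $F\subseteq Q$ is the set of accepting states, $q_0\in Q\setminus F$ is the initial state, and $\Delta\subseteq Q\times\Sigma\times2^{[m]}\times Q$. Clocks start at $0$. A transition $(q,o,R,q')$ reads $o$, resets the clocks in $R$ to $0$, and increments the others.

Given deadlines $\boldsymbol\beta\in\mathbb Z_{\ge0}^m$, a run is *timely* if its clock vector is always at most $\boldsymbol\beta$. A word is *accepted* if some prefix has a timely run ending in $F$. We write $\Pr^\pi(\boldsymbol\beta)$ for the probability of acceptance under a policy $\pi$, and
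$$\mathrm{val}(\boldsymbol\beta)=\sup_\pi{\Pr}^\pi(\boldsymbol\beta).$$
The accepting run is chosen in hindsight, so the controller does not have to commit to it.

A *thread* is a pair $(q,\mathbf c)$ of a state and a clock vector. It *dominates* $(q,\mathbf c')$ if $\mathbf c\le\mathbf c'$. A thread is *undominated* in a set if no other member dominates it.

**Definition II.3 (Width).** The automaton has width at most $\kappa$ if the following holds for every finite word and every sequence of vectors $\boldsymbol\beta(1),\boldsymbol\beta(2),\dots$. Consider the runs on the word whose clock vector after $t$ letters is at most $\boldsymbol\beta(t)$ for all $t$. At most $\kappa$ of their final threads are undominated.

Deterministic automata have width at most $1$. The second and third examples of Sec. I are deterministic with one clock each. A synchronous product with a deterministic automaton on separate clocks does not increase the width.

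## III. Time Window Temporal Logic and Temporal Relaxation

We use the syntax of [1], with negation only in front of atomic propositions:
$$\phi::=H^dp\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\cdot\phi_2\mid[\phi_1]^{[a,b]},$$
where $p$ is $\top$, a proposition, or a negated proposition. A word $o_0o_1\dots$ *performs* a formula on the interval $[t,t')$ according to these rules:

- $H^dp$: $t'=t+d+1$, and $p$ holds at every position of the interval;
- $\phi_1\vee\phi_2$: one of the two formulae is performed on $[t,t')$;
- $\phi_1\wedge\phi_2$: they are performed on some $[t,t_1)$ and $[t,t_2)$ with $\max(t_1,t_2)=t'$;
- $\phi_1\cdot\phi_2$: they are performed on $[t,t_1)$ and $[t_1,t')$ for some $t_1$;
- $[\phi_1]^{[a,b]}$: $t'-t\le b+1$, and $\phi_1$ is performed on $[t_1,t')$ for some $t_1\ge t+a$.

The word satisfies $\phi$ if it performs $\phi$ on some $[0,t')$. We call $a$ a *release time* and $b$ a *deadline*. A *template* is a formula in which everything except the deadlines $b_1,\dots,b_m$ is fixed.

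**Remark III.1.** Here a window closes when its task ends, as in the automata of [1], and concatenation is concatenation of languages. The recursive semantics displayed in [1] is different: it keeps each window open until its deadline and splits a concatenation at the earliest point. Sec. VIII-B shows that our result fails under that reading unless P = NP.

Following [1], the *relaxation* $\phi(\boldsymbol\tau)$ replaces each $b_j$ by $b_j+\tau_j\ge a_j$, and its size is $|\boldsymbol\tau|_{TR}=\max_j\tau_j$. Satisfaction is monotone in $\boldsymbol\tau$.

**Proposition III.2.** *Every template with $m\ge1$ deadlines has a deadline automaton with $m$ clocks and finite width that accepts exactly the satisfying words when $\beta_j=b_j+1$ for all $j$.*

*Proof.* See App. A. ∎

## IV. Problem formulation

Throughout, $m$ and $\kappa$ are fixed and $w=m\kappa$. The total bit size of $\mathcal M$ and $\mathcal A$, which does not include the deadlines, is denoted by $n$. The notation $\mathrm{poly}(\cdot)$ stands for a computable polynomial bound that depends only on $m$ and $\kappa$. We assume that $1/\varepsilon\ge2$ is an integer.

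**Problem IV.1.** Given $\mathcal M$, a deadline automaton $\mathcal A$ with $m$ clocks and width at most $\kappa$, deadlines $\boldsymbol\beta$ in binary, and $\varepsilon$, find a number $\tilde v$ and a policy $\pi$ such that
$$(1-\varepsilon)\,\mathrm{val}(\boldsymbol\beta)\le\tilde v\le{\Pr}^\pi(\boldsymbol\beta).$$

### A. Overview of the solution

We replace the clocks, from the longest deadline to the shortest, by short counters of random ticks. To justify a replacement, we show that the controller can repeatedly pretend that the clock is slightly further advanced than it is.

A combinatorial lemma provides, on every trajectory, frequent moments at which this pretense is cheap. Its cost is a small fraction of the distance from the current optimal value to any prescribed small set of levels. We then construct a set of levels for which this distance is bounded by the expected fluctuation of the value in the near future. Finally, the value is a bounded martingale, and such a process can fluctuate across a fixed level only a limited amount in total. This bounds the sum of all costs, even over exponentially many restarts.

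## V. Properties of deadline automata

### A. Products with exact and random clocks

**Definition V.1 (Product).** A product of $\mathcal M$ and $\mathcal A$ is specified by a stopping probability $\lambda\ge0$, a bound for each clock, and a designation of each clock $j$ as *exact* or as *random* with rate $r_j$. Its states, called *configurations*, are the absorbing states $\mathsf{win}$ and $\mathsf{lose}$ and the pairs $(x,S)$, where $S$ is a set of threads within the bounds. The initial configuration is $(x_0,\{(q_0,\mathbf 0)\})$. After an action is chosen, a step proceeds as follows.

1. With probability $\lambda$, the process moves to $\mathsf{lose}$. Otherwise $\mathcal M$ moves to a state $x'$.
2. Every exact clock ticks. Each random clock $j$ ticks independently with probability $r_j$. Ticks are common to all threads.
3. Every thread follows every transition on $h(x')$. A clock that is not reset is incremented if it ticks. Threads that exceed a bound are deleted.
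4. If a remaining thread is in $F$, the process moves to $\mathsf{win}$. Otherwise only the undominated threads are kept.

Let $V(z)$ be the maximal probability of reaching $\mathsf{win}$ from $z$. The *value* of the product is $V$ at the initial configuration. It equals $\mathrm{val}(\boldsymbol\beta)$ if $\lambda=0$ and all clocks are exact with bounds $\boldsymbol\beta$. We put $B=\prod_j(k_j+1)$, where $k_j$ ranges over the bounds of the random clocks.

Write $(x,S)\preceq(x,S')$ if every thread of $S$ is dominated by a thread of $S'$, and let $\mathsf{lose}\preceq z\preceq\mathsf{win}$ for all $z$. Steps with the same action and random outcome preserve this order. Hence $V$ is monotone.

An *ageing* selects an exact clock and a threshold, adds the same non-negative amount to that clock in every thread where it is at least the threshold, and deletes the threads that then exceed the bound. A configuration is *admissible* if it arises from the initial one by steps and ageings.

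**Lemma V.1.** *An admissible configuration has at most $\kappa$ threads.*

*Proof.* Fix the history. At each time, the stored value of clock $j$ in a run is a non-decreasing function of its true value, and this function is the same for all runs. The runs that have never exceeded a bound are therefore those whose true clock vectors obey some sequence $\boldsymbol\beta(1),\boldsymbol\beta(2),\dots$. Every undominated stored thread is the image of an undominated true thread, so there are at most $\kappa$ of them. Steps and ageings are monotone, so earlier deletions of dominated threads do not affect the undominated ones. ∎

### B. Long loops

For an integer $p\ge1$, let $\Gamma_p=\{k2^e:0\le k\le2p,\ e\ge0\}$, with $k,e$ integers. It contains $0,\dots,2p$ and has at most $3p\Lambda$ elements below $2^\Lambda$. Moreover,
$$\text{for every integer }y\ge0\text{ there is }\alpha\in\Gamma_p\text{ with }y-y/p\le\alpha\le y.\tag{1}$$
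Indeed, if $y>2p$, choose $e$ with $p2^e\le y<2p2^e$ and round $y$ down to a multiple of $2^e$.

The next lemma finds a long loop whose removal harms no clock.

**Lemma V.2.** *There is an integer $C=\mathrm{poly}(N,\Lambda)$ with the following property. Let $I$ be an interval of integers with $C\le|I|\le2^\Lambda$, colored with $N$ colors. Let $f_1,\dots,f_w:I\to\mathbb Z_{\ge0}$ satisfy $f_i(t+1)\in\{0,f_i(t)+1\}$. Then $I$ contains $t<t'$ of the same color with $t'-t\ge|I|/C$ and $f_i(t)\le f_i(t')$ for all $i$.*

*Proof.* See App. B. ∎

A *segment* is a sequence $z_0,z_1,\dots$ obtained by steps alone from an admissible configuration. An *entry* is one exact clock of one thread, so each $z_t$ has at most $w$ entries. By a fixed rule, assign to each thread of $z_{t+1}$ a parent in $z_t$ and a transition that produces it. An entry of $z_t$ is *old* if it descends without a reset from an entry of $z_0$, and *new* otherwise.

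Let $\mathbf s=(s_e)$ be a non-negative integer vector indexed by the entries of $z_0$. We obtain $z_t[\mathbf s]$ from $z_t$ by adding $s_e$ to every old entry that descends from $e$ and deleting the threads that exceed a bound. The configurations $\mathsf{win}$ and $\mathsf{lose}$ are left unchanged.

**Proposition V.3.** *There is an integer $C=\mathrm{poly}(n,B,J,\Lambda)$ with the following property. Consider a segment, an integer $s\ge1$ with $Cs\le2^\Lambda$, and an interval $I$ of $Cs$ times.*

1. *$I$ contains $t<t'$ with $z_{t'}\preceq z_t$.*
2. *Let $[0,1]$ be partitioned into at most $J$ intervals, and let $\mathbf s\le\mathbf s'\le\mathbf s+s\mathbf 1$. Then $V(z_t[\mathbf s])$ and $V(z_t[\mathbf s'])$ lie in the same part for some $t\in I$.*

*Proof.* Let $R_t$ be the set of last reset times of the new entries of $z_t$. Then $|R_t|\le w$ and $R_{t+1}\subseteq R_t\cup\{t+1\}$. We can therefore store the values of the new entries in $w$ registers $f_1,\dots,f_w$. In each step, increment one register for each element of $R_t\cap R_{t+1}$ and reset the others.

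The *shape* of $z_t$ records the MDP state and lists the threads. For each thread, it gives the automaton state, the values of the random clocks, and for each entry either its ancestor in $z_0$ or its register. The two absorbing configurations have their own shapes. By Lemma V.1 there are $\mathrm{poly}(n,B)$ shapes.

Color $t$ by the shape of $z_t$ and the part containing $V(z_t[\mathbf s])$. Lemma V.2 gives $t<t'$ of the same color such that $t'-t\ge s$ and no register is smaller at $t'$ than at $t$. Corresponding old entries differ by exactly $t'-t$. Thus $z_{t'}\preceq z_t$ and
$$z_{t'}[\mathbf s]\preceq z_t[\mathbf s']\preceq z_t[\mathbf s].$$
The values of the outer two configurations lie in one part, and so does the value of the middle one. ∎

### C. A horizon that does not depend on the deadlines

**Proposition V.4.** *There is an integer $C_0=\mathrm{poly}(n)$ such that the following holds for every $\boldsymbol\beta$. Let $1/\varepsilon_0$ be a positive integer, $\mu=2^{-nC_0}$, and $T=C_0/(\varepsilon_0\mu^2)$. If $\mathrm{val}(\boldsymbol\beta)>0$, then $\mathrm{val}(\boldsymbol\beta)\ge\mu$, and some policy achieves acceptance within $T$ steps with probability at least $(1-\varepsilon_0)\mathrm{val}(\boldsymbol\beta)$.*

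*Proof.* Use the product with exact clocks and $\lambda=0$. Let $C_0$ be the constant of Prop. V.3 for $B=J=1$, with $\Lambda=\mathrm{poly}(n)$ so large that $C_0\le2^\Lambda$. Call an action *conserving* if it attains the maximum in the Bellman equation. We claim that from every reachable $z$ with $V(z)>0$, some path of conserving actions reaches $\mathsf{win}$ within $C_0$ steps.

Let $\bar V=V$, except that $\bar V(\mathsf{win})=2$. A path is *rising* if its actions are conserving and $\bar V$ never decreases along it. Every finite rising path can be extended, because some successor has at least the average value.

Some rising path leads from $z$ to $\mathsf{win}$. To see this, fix an optimal stationary policy. Among the configurations reached by rising paths that follow it, let $z^*$ maximize $\bar V$. If $z^*\ne\mathsf{win}$, then all its successors under the policy have the same $\bar V$, and so do theirs. The policy then never wins from $z^*$, contradicting $V(z^*)>0$.

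Choose an infinite rising path $z=z_0,z_1,\dots$ whose sequence of $\bar V$-values is lexicographically largest. It exists by compactness. It reaches $\mathsf{win}$, since otherwise its values would become constant and the previous paragraph would give an improvement.

Suppose $z_{C_0}\ne\mathsf{win}$. By Prop. V.3 there are $t<t'<C_0$ with $z_{t'}\preceq z_t$. Starting at $\hat z_0=z_t$, replay the actions and outcomes that follow $z_{t'}$. This gives configurations $\hat z_i\succeq z_{t'+i}$, so
$$\bar V(\hat z_i)\ge\bar V(z_{t'+i})\ge\bar V(z_{t+i}).$$
The replay wins earlier, so there is a first $i$ with $\bar V(\hat z_i)>\bar V(z_{t+i})$. Before that index all three values are equal, and monotonicity shows that the replayed actions are conserving. We have found a lexicographically larger rising path. This contradiction proves the claim.

Now, whenever $V>0$, play the first action of a shortest conserving path to $\mathsf{win}$. Then $V$ is a martingale, and from any configuration of positive value the process wins within $C_0$ steps with probability at least $\mu$. At time $T$, the probability of having positive value without having won is at most $(1-\mu)^{T/C_0}\le\varepsilon_0\mu$. Both assertions follow. ∎

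## VI. Stability of the optimal probability

In this section we fix a product with $\lambda>0$ whose exact clocks have bounds below $2^\Lambda$. Let $j$ be an exact clock with the largest bound, call this bound $\beta$, and assume $\beta\ge16$. Put
$$L=\lfloor\beta/8\rfloor\ge\beta/16,\qquad\eta=2^{-\Lambda}.$$
We also fix an optimal stationary policy. Under it, $V$ is a martingale.

For a finite non-empty set $\mathcal K\subseteq[0,1]$ and $0<\gamma\le1$, the *$(\mathcal K,\gamma)$-partition* cuts $[0,1]$ at all points $\ell$ and $\ell\pm\eta(1+\gamma)^i$ with $\ell\in\mathcal K$ and $i\ge0$. It has $O(|\mathcal K|\Lambda/\gamma)$ parts. Two numbers $y,y'$ in the same part satisfy
$$|y-y'|\le\gamma|y-\ell|+\eta\qquad\text{for every }\ell\in\mathcal K.\tag{2}$$

### A. Levels

**Lemma VI.1.** *There is a set $\mathcal K\subseteq[0,1]$ of size $\mathrm{poly}(n,B,\Lambda)$ with the following property. Let $z_0,z_1,\dots$ be a segment generated by the optimal policy, and let $v=V(z_0)$. Then some $\ell\in\mathcal K$ satisfies*
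$$0\le v-\ell\le\tfrac12\,\mathbb E\big[(v-V(z_L))^+\big]+2w\eta.\tag{3}$$

*Proof.* Let $\gamma=1/(5w)$. Let $C$ be the constant of Prop. V.3, with $J=O(\Lambda)$ large enough for every $(\{v\},\gamma)$-partition, and put $p=16wC$. The *slack* of an entry is its bound minus its value. Let $\mathcal K$ consist of $0$, $1$, and the values of all configurations with at most $\kappa$ threads whose slacks all lie in $\Gamma_p$. This set has the stated size.

If $z_0$ is absorbing, take $\ell=v$. Otherwise, use (1) to round the slack of each entry $e$ of $z_0$ down into $\Gamma_p$. This increases the entry by an amount $s_e$ that is at most $1/p$ times its slack. Then $\ell=V(z_0[\mathbf s])$ belongs to $\mathcal K$, and $\ell\le v$.

We remove these increases one at a time. List the positive ones as $s_1\le\dots\le s_r$, where $r\le w$. Let $Y^i_t$ be the value of $z_t$ with only the increases $s_i,\dots,s_r$ applied. Thus $Y^1_0=\ell$ and $Y^{r+1}_t=V(z_t)$. Put $E_0=0$ and $E_i=C(s_1+\dots+s_i)$. Note that $E_r\le wC\beta/p\le L$.

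For $i'\ge i$ we have $E_i+s_{i'}\le2wCs_{i'}$, which is at most the slack of entry $i'$. Up to time $E_i$, therefore, the increases $s_i,\dots,s_r$ make no entry exceed its bound. Under the same action and outcome, the successor of the increased $z_t$ is then at least as good as the increased $z_{t+1}$. This includes the case $z_{t+1}=\mathsf{win}$. By the Bellman inequality, $Y^i$ is a supermartingale on $[0,E_i]$.

Define $g(y)=y-\gamma|y-v|-\eta$. This function and its iterates $g^i$ are concave and increasing. By Prop. V.3(2) and (2), on every trajectory there is a time in $[E_{i-1},E_i)$ at which $Y^i\ge g(Y^{i+1})$. The first such time $t_i$ is a stopping time. With $t_0=0$, optional stopping gives
$$\mathbb E\,g^{i-1}(Y^i_{t_{i-1}})\ge\mathbb E\,g^{i-1}(Y^i_{t_i})\ge\mathbb E\,g^{i}(Y^{i+1}_{t_i}).$$
Chaining these inequalities, and applying optional stopping once more from $t_r$ to $L$, yields $\ell\ge\mathbb E\,g^r(V(z_L))$.

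The differences $d_i=y-g^i(y)$ satisfy $d_{i+1}\le(1+\gamma)d_i+\gamma|y-v|+\eta$. Since $(1+\gamma)^w-1\le1/4$, we get
$$g^r(y)\ge y-\tfrac14|y-v|-2w\eta.$$
Finally, $\mathbb E\,V(z_L)=v$, so $\mathbb E|V(z_L)-v|=2\,\mathbb E[(v-V(z_L))^+]$. This proves (3). ∎

We measure fluctuation with a potential of the kind used in upcrossing and local-time estimates:
$$\Psi(y)=\sum_{\ell\in\mathcal K}\min(y,\ell).$$
It is concave and non-decreasing, and $0\le\Psi(y)\le|\mathcal K|\,y$ on $[0,1]$.

**Corollary VI.2.** *In Lemma VI.1, $v-\ell\le\Psi(v)-\mathbb E\,\Psi(V(z_L))+4w\eta$.*

*Proof.* By Jensen's inequality, every term of $\Psi$ contributes a non-negative amount to the difference. The term of $\ell$ contributes
$$\mathbb E[(\ell-V(z_L))^+]\ge\mathbb E[(v-V(z_L))^+]-(v-\ell)\ge(v-\ell)-4w\eta,$$
where the last step uses (3). ∎

### B. Shortening the longest exact deadline

**Proposition VI.3.** *For $0<\varepsilon_0\le1$ there is an integer $D=\mathrm{poly}(n,B,\Lambda,1/\varepsilon_0)$, $D\ge16$, with the following property. If the product has value $v_0$ and $\beta\ge D$, then after lowering the bound of clock $j$ by $s=\lfloor\beta/D\rfloor$ it has value at least*
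$$(1-\varepsilon_0)v_0-5w\eta/\lambda.$$

*Proof.* Let $K$ be the polynomial bound on $|\mathcal K|$, and put $\gamma=\varepsilon_0/K$. Let $C$ be the constant of Prop. V.3 with $J=O(K\Lambda/\gamma)$ large enough for the $(\mathcal K,\gamma)$-partition. Put $D=16C$, so that $Cs\le L$.

*The policy.* The controller maintains a virtual configuration of the original product and plays the optimal action for it. Time is divided into rounds of $2L$ steps. Regard the start of a round as the start of a segment. Let $\mathbf s$ equal $s$ on the entries of clock $j$ and $0$ elsewhere.

By Prop. V.3(2), at one of the first $L$ times of the round, $V(z_t)$ and $V(z_t[\mathbf s])$ lie in the same part. At the first such time the controller replaces $z_t$ by $z_t[\mathbf s]$. The old entries are exactly those whose value is at least the time elapsed in the round. The replacement is therefore an ageing, and the virtual configuration remains admissible.

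*The shorter deadline is met.* Suppose the virtual process wins, and consider the run that witnesses this. Whenever the true value of clock $j$ in that run is at least $4L$, the clock has gone through a whole round without a reset. Its stored value then exceeds its true value by at least $s$, so the true value is at most $\beta-s$. True values below $4L\le\beta/2$ are also at most $\beta-s$. Hence the run respects the lowered bound.

*The total loss.* In round $i\ge1$, let $v_i^-$ and $v_i$ be the values just before and just after the ageing. Let $v_i'$ be the value $L$ steps later. No other ageing occurs during these $L$ steps. By (2) and Cor. VI.2,
$$v_i^--v_i\le\gamma\,\mathbb E\big[\Psi(v_i)-\Psi(v_i')\mid\text{history up to the ageing}\big]+5w\eta.$$
For rounds that begin after absorption, this holds without the last term. The expected number of other rounds is at most $1/\lambda$.

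The process $\Psi(V)$ is non-negative, does not increase in expectation at a step, and does not increase at an ageing. The stretches from $v_i$ to $v_i'$ are disjoint, so
$$\sum_{i\ge1}\mathbb E[\Psi(v_i)-\Psi(v_i')]\le\Psi(v_0)\le Kv_0.$$
The expected total loss from ageings is thus at most $\varepsilon_0v_0+5w\eta/\lambda$. Between ageings $V$ is a martingale, and absorption occurs almost surely. The probability of a virtual win therefore equals $v_0$ minus the expected total loss. ∎

## VII. Solution

### A. Control policy synthesis

**Algorithm 1: Policy synthesis**

*Input:* $\mathcal M$, $\mathcal A$, $\boldsymbol\beta$, $\varepsilon$.

1. Put $\varepsilon_0=\varepsilon/(2m+3)$, and take $\mu$ and $T$ from Prop. V.4.
2. Put $\lambda=\varepsilon_0/T$. Let $\Lambda$ be the least integer with $\eta=2^{-\Lambda}\le\varepsilon_0\mu\lambda/(7w)$.
3. Declare every clock $j$ exact, with bound $\bar\beta_j=\min(\beta_j,T)$.
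4. While an exact clock remains:
   - choose an exact clock $j$ with the largest bound;
   - take $D$ from Prop. VI.3 for the current $B$, and put $\theta=1/(8D)$ and $k=4\Lambda/\theta^2$;
   - if $\bar\beta_j<2k$, leave the loop;
   - otherwise make clock $j$ random, with bound $k$ and rate $k/((1-3\theta)\bar\beta_j)$.
5. Build the reachable part of the resulting product. Compute its value $\hat v$ and an optimal stationary policy.
6. Return $\tilde v=(\hat v-\varepsilon_0\mu)^+$ and the policy $\pi$ that follows this optimal policy, simulating ticks and stopping with its own randomness.

### B. Correctness and complexity

**Theorem VII.1.** *Fix $m$ and $\kappa$. Algorithm 1 solves Problem IV.1 in time $\mathrm{poly}(n,1/\varepsilon)$, in addition to the time needed to read $\boldsymbol\beta$. The policy has $\mathrm{poly}(n,1/\varepsilon)$ memory states. Moreover, there is $\delta=1/\mathrm{poly}(n,1/\varepsilon)$, independent of $\boldsymbol\beta$, such that every integer vector $\boldsymbol\beta'\ge(1-\delta)\boldsymbol\beta$ satisfies*
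$$\mathrm{val}(\boldsymbol\beta')\ge{\Pr}^\pi(\boldsymbol\beta')\ge\tilde v\ge(1-\varepsilon)\,\mathrm{val}(\boldsymbol\beta).\tag{4}$$

*Proof.* *Complexity.* We have $\Lambda=\mathrm{poly}(n,1/\varepsilon)$ and $2^\Lambda>T$. Each $k$ is polynomial in $n$, $1/\varepsilon$ and the earlier values of $k$. There are at most $m$ iterations, so all values of $k$ are bounded by some $k^*=\mathrm{poly}(n,1/\varepsilon)$. In the final product every clock has bound at most $2k^*$. By Lemma V.1 it has polynomially many reachable configurations. Its probabilities have polynomial bit length because $\bar\beta_j\le T$. We set $\delta=1/(2k^*)$.

*Accuracy of the ticks.* Draw all ticks and the stopping time in advance. Consider a clock $j$ that is made random. A stretch of $\lfloor(1-4\theta)\bar\beta_j\rfloor$ steps contains at most $(1-\theta)k$ ticks in expectation. A stretch of $\lceil(1-2\theta)\bar\beta_j\rceil$ steps contains at least $(1+\theta)k$ in expectation.

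Call the clock *faulty* if a stretch of the first kind contains more than $k$ ticks, or one of the second kind contains at most $k$, where only stretches that begin before the stopping time count. By the Chernoff bounds, each stretch fails with probability at most $e^{-\theta^2k/4}\le\eta$. The stopping time is independent of the ticks and has mean $1/\lambda$. Hence the clock is faulty with probability at most $2\eta/\lambda$, whatever the policy.

*The last inequality of (4).* We may assume $\mathrm{val}(\boldsymbol\beta)>0$, so that $\mathrm{val}(\boldsymbol\beta)\ge\mu$. By Prop. V.4, the product specified in line 3 has value at least
$$(1-\lambda)^T(1-\varepsilon_0)\mathrm{val}(\boldsymbol\beta)\ge(1-2\varepsilon_0)\mathrm{val}(\boldsymbol\beta).$$
Consider an iteration that makes clock $j$ random, and let $v$ be the value before it. Prop. VI.3 gives a policy for the bound $\bar\beta_j-\lfloor\bar\beta_j/D\rfloor\le(1-4\theta)\bar\beta_j$. Unless the new clock is faulty, every run that respects this bound also respects the bound of $k$ ticks. The value after the iteration is therefore at least
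$$(1-\varepsilon_0)v-(5w+2)\eta/\lambda\ge(1-\varepsilon_0)v-\varepsilon_0\mu.$$
By induction, $\hat v\ge(1-(2m+2)\varepsilon_0)\mathrm{val}(\boldsymbol\beta)$. Thus $\tilde v\ge(1-\varepsilon)\mathrm{val}(\boldsymbol\beta)$.

*The middle inequality of (4).* Suppose the simulated product wins and no clock is faulty. In the winning run, the true value of a random clock $j$ stays below $(1-2\theta)\bar\beta_j\le(1-\delta)\beta_j\le\beta'_j$. For a clock that remains exact we have $\bar\beta_j<2k^*$. Then $\beta'_j\ge(1-\delta)\bar\beta_j>\bar\beta_j-1$, and so $\beta'_j\ge\bar\beta_j$. The run is thus timely for $\boldsymbol\beta'$, and
$${\Pr}^\pi(\boldsymbol\beta')\ge\hat v-2m\eta/\lambda\ge\hat v-\varepsilon_0\mu.\qquad∎$$

### C. TWTL synthesis with minimal temporal relaxation

**Corollary VII.2.** *Fix a TWTL template, with the semantics of Sec. III.*

1. *For any MDP and deadlines, a policy that satisfies the formula with at least $1-\varepsilon$ times the optimal probability can be computed in time polynomial in the size of the MDP and $1/\varepsilon$, plus the time to read the deadlines.*
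2. *Given also a rational $\rho\in(0,1]$, one can do the following in time polynomial in the input length and $1/\varepsilon$. Either report correctly that no relaxation can be satisfied with probability at least $\rho$, or return $\boldsymbol\tau$ and a policy that satisfies $\phi(\boldsymbol\tau)$ with probability at least $(1-\varepsilon)\rho$. In the second case, no relaxation of size less than $|\boldsymbol\tau|_{TR}$ can be satisfied with probability at least $\rho$.*

*Proof.* Part 1 follows from Prop. III.2 and Thm. VII.1.

For part 2, every relaxation has size at least $r_0=\max_j(a_j-b_j)$. Say that an integer $r\ge r_0$ *passes* if Algorithm 1 returns $\tilde v\ge(1-\varepsilon)\rho$ for $\phi(r\mathbf 1)$. If $r$ fails, then by (4) and monotonicity no relaxation of size at most $r$ achieves $\rho$. All $r\ge T$ give the same bounds in line 3, so if $T$ fails, no relaxation achieves $\rho$. Otherwise, regard $r_0-1$ as failing. Bisection then finds a passing $r$ whose predecessor fails, and we return $\boldsymbol\tau=r\mathbf 1$ with its policy. ∎

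### D. Persistent missions

Suppose now that $\mathcal A$ is deterministic and has priorities on its states in place of $F$. An infinite word is accepted if its run is timely forever and the largest priority seen infinitely often is even.

**Corollary VII.3.** *For deterministic parity deadline automata with a fixed number of clocks, there is an algorithm with all the guarantees of Thm. VII.1.*

*Proof.* An end component is a strongly connected set of states and actions that the chosen actions cannot leave. Call it *good* if its largest priority is even. In a finite MDP, the optimal probability of a parity objective is the maximal probability of reaching a good end component. The almost surely winning states, and a policy for them, can be computed in polynomial time [2, Ch. 10].

Put $G_0=1$, $Z_i=(m+1)|X||Q|(G_i+1)^m$ and $G_{i+1}=(m+2)Z_i$. For some $i\le m$, no deadline lies in $(G_i,G_{i+1}]$. Write $Z=Z_i$ and $G=G_{i+1}$, and call a clock *long* if its deadline exceeds $G$. Let $W$ be the set of almost surely winning configurations for the deadlines $\min(\beta_j,G)$. It can be computed in polynomial time. We show that $W$ can be reached almost surely from every good end component $\mathcal E$ for the original deadlines.

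In $mZ+1$ consecutive steps inside $\mathcal E$, a long clock has slack less than $Z$ at most $Z$ times. So $\mathcal E$ contains a configuration in which all long clocks have slack at least $Z$. Move to it.

Now forget the long clocks. The image of $\mathcal E$ is an end component with at most $Z/(m+1)$ states. From each of them, a reset of any given long clock can be forced against all random outcomes, because staying in $\mathcal E$ forces one. By the usual attractor construction, it can be forced within $Z/(m+1)$ steps.

Repeat the following cycle of at most $Z$ steps inside the image. Force a reset of each long clock in turn, and then attempt a shortest path to a state of the largest priority. The first cycle is timely. Afterwards, long clocks never exceed $2Z\le G$, and the largest priority recurs almost surely. The configuration after the first cycle therefore lies in $W$.

The optimal probability thus equals the maximal probability of reaching $W$ by a timely run. Relabel each MDP state by its name. A deterministic deadline automaton of polynomial size then recognizes this event, by storing the values $\min(c_j,G+1)$ in its state. Apply Thm. VII.1, and switch to the winning policy on reaching $W$. Taking also $\delta<1/G$ ensures that this last policy respects $\boldsymbol\beta'$. ∎

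## VIII. Case Studies

Three examples show the limits of Thm. VII.1.

### A. A sharp threshold

In each step, a mission ends successfully with probability $2^{-N}$. Otherwise the robot is at its charger with probability $1/2$, independently of the past. It may be away for at most $\beta$ consecutive steps.

A union bound shows that failure has probability at most $2^{N-\beta-1}$. The expected waiting time for $\beta+1$ consecutive absences is less than $2^{\beta+2}$, so success has probability at most $2^{\beta+2-N}$. The value therefore falls from above $1-2^{-8}$ to at most $2^{-8}$ as $\beta$ goes from $N+10$ to $N-10$. The instance has size $\Theta(N)$, so $\delta$ must be $O(1/n)$ even for one clock and $\varepsilon=1/2$.

### B. Release times in binary

**Proposition VIII.1.** *For every constant $c>7/8$, it is NP-hard to approximate within a factor $c$ the optimal probability of $[H^0A]^{[a,a]}$ when $a$ is given in binary.*

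*Proof.* Håstad [15] proved that, for every $c'>7/8$, it is NP-hard to distinguish satisfiable 3-CNF formulae from those in which at most a fraction $c'$ of the clauses can be satisfied. We encode assignments by residues, as in [16]. Associate the $i$-th prime $p_i$ with variable $i$, and let an integer $y$ make that variable true when $p_i$ divides $y$.

For each clause, create a deterministic cycle whose length is the product of the primes of its variables. Label position $y$ of the cycle by $A$ when $y$ satisfies the clause. In the unlabeled initial state, the controller may wait, or move to position $0$ of a uniformly random cycle. Put $a=\prod_ip_i$.

Leaving at time $t<a$ succeeds with probability equal to the fraction of clauses satisfied by $y=a-t-1$. By the Chinese remainder theorem, every assignment arises in this way. The optimal probability is therefore the largest satisfiable fraction of the clauses. ∎

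The same requirement is expressed by $H^{a-1}\top\cdot H^0A$, so hold durations in binary are hard as well. Under the alternative semantics of Remark III.1, it is expressed by the fixed template $[H^0\top]^{[0,b]}\cdot H^0A$ with $b=a-1$.

### C. Unboundedly many clocks

View a graph with $N$ vertices as a deterministic MDP. Give each vertex a clock with deadline $N-1$ that is reset when the vertex is visited, and accept after $N$ letters. The value is $1$ if there is a Hamiltonian path from the start vertex, and $0$ otherwise. Unless P = NP, the running time cannot be polynomial in the number of clocks, even for deterministic automata.

## IX. Conclusion

We showed that near-optimal control of an MDP does not become more expensive as deadlines grow, provided that clocks are bounded only from above and that their number and the width of the automaton are fixed. This carries the deadline independence sought in [1] over to stochastic systems, with nested, overlapping and recurring deadlines. The degree of our polynomial grows quickly with the number of clocks and the width, and we make no claim of practical efficiency. The proof does not cover stochastic games, travel times written in binary, or automata of unbounded width.

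## X. Appendices

### A. Proof of Prop. III.2

A *marked word* is a finite word in which each letter carries a subset of $[m]$. We define a regular language $\mathcal L(\phi)$ of marked words.

- For $H^dp$, take the unmarked words of $d+1$ letters satisfying $p$.
- For disjunction and concatenation, take the union and the concatenation.
- For conjunction, take one marked word from each operand such that one underlying word is a prefix of the other. Superimpose them, uniting the marks. A product automaton recognizes the result.
- For the $j$-th window $[\psi]^{[a_j,b_j]}$, take $\Sigma^{a_j}\Sigma^*\mathcal L(\psi)$ and add the mark $j$ to every letter.

This language does not depend on the deadlines, and each mark occupies an interval of positions. By induction, a word performs $\phi$ exactly when it has a marking in $\mathcal L(\phi)$ in which each mark $j$ occurs at most $b_j+1$ times.

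Take a deterministic finite automaton for $\mathcal L(\phi)$ whose state also records the *status* of each mark: not yet seen, present on the last letter, or finished. Let it block if a finished mark reappears. Regard a transition on the letter $o$ with marks $O$ as a transition on $o$ that resets the clocks outside $O$. This is the required deadline automaton. It remains to bound its width.

Fix a word and a sequence of bounds as in Def. II.3. Choose one run obeying the bounds for each undominated final thread. The status vector of a run changes at times $e_1<\dots<e_r$, where $r\le2m$. If there are sufficiently many runs, in terms of $m$ and $|Q|$ alone, then many share their final state and their sequence of distinct status vectors. Applying the Erdős–Szekeres theorem $r$ times, we obtain a list of more than $|Q|^{2m}$ such runs along which every $e_i$ is monotone. Assign to each $i$ a direction, non-decreasing or non-increasing, accordingly.

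If $i$ and $i+1$ have different directions, the non-empty intervals $[e_i,e_{i+1})$ of the listed runs are nested, so they share a time. Choose one such *cut time* for each of these $i$. Two of the runs, with change times $e_i$ and $e'_i$, have the same states at all cut times.

The cut times divide the word into stretches. Within each stretch all changes have the same direction, so one of the two runs makes each of them no earlier than the other. Following that run in each stretch gives a run with change times $\max(e_i,e_i')$ and the same final state.

Suppose mark $j$ occupies $[y_1,y_2)$ and $[y_1',y_2')$ in the two runs. In the new run it occupies $[\max(y_1,y_1'),\max(y_2,y_2'))$. Clock $j$ is thus never larger than in the run where the mark ends later, so the new run obeys the bounds. Its final clock vector is the componentwise minimum of the two final vectors. This contradicts the choice of two distinct undominated threads. ∎

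### B. Proof of Lemma V.2

We use induction on the number $w$ of functions, with a case distinction reminiscent of Rackoff's [14]. Put $N_0=2N$, and for $w\ge1$ put
$$p_w=2N_{w-1},\qquad M_w=8\big(N(3p_w\Lambda)^w+1\big),\qquad N_w=2M_wN_{w-1}.$$
We prove the lemma with $C=N_w$ and the following stronger conclusion.

> For each $i$, either $f_i$ has no zero in $(t,t']$, or $f_i(t)\le\alpha\le f_i(t')$ for some $\alpha\in\Gamma_{p_w}$.

For $w=0$, take the first and last points of a most frequent color. Their distance is at least $|I|/N-1\ge|I|/(2N)$.

For $w\ge1$, take $M_w$ consecutive pieces of $I$ of length $l=\lfloor|I|/M_w\rfloor$. Then $l\ge|I|/(2M_w)\ge N_{w-1}$. If some function has no zero on some piece, apply the induction hypothesis to the other functions on that piece. The resulting distance is at least $l/N_{w-1}\ge|I|/N_w$.

Otherwise, $A(t)=1+\max_if_i(t)$ is at most $2l$ on all pieces but the first. Group the pieces into blocks of eight. We claim that the second half of every block contains points $t\le t'$ of one color such that
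$$f_i(t)\le\alpha_i\le f_i(t')\quad\text{for all }i,\text{ for some }\boldsymbol\alpha\in\Gamma_{p_w}^{\,w}.\tag{5}$$

Start at the last point $y$ of the block. As long as the interval $I_y=(y-A(y),y]$ contains a point $y'$ with $A(y')>2A(y)$, replace $y$ by $y'$. The successive values $A(y)$ more than double and never exceed $2l$, so their sum is less than $4l$. The process therefore stops, and all intervals $I_y$ lie in the second half of the block.

For the final $y$, let $G=A(y)=|I_y|$. On $I_y$, one function rises from $0$ to $G-1$, and all functions are less than $2G$.

If $G<N_{w-1}$, all values $f_i(y)$ belong to $\Gamma_{p_w}$, and (5) holds with $t=t'=y$.

If $G\ge N_{w-1}$, apply the induction hypothesis on $I_y$ to the other $w-1$ functions. It gives $t<t'$ of one color with $t'-t\ge G/N_{w-1}$. For a function with a zero in $(t,t']$, it supplies $\alpha_i\in\Gamma_{p_{w-1}}\subseteq\Gamma_{p_w}$. Any other function rises by $t'-t\ge f_i(t')/p_w$, so (1) supplies $\alpha_i$. This proves the claim.

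Each $\alpha_i$ is less than $2l\le2^\Lambda$, so there are at most $N(3p_w\Lambda)^w$ pairs of a color and a vector $\boldsymbol\alpha$. Two blocks yield the same pair. Take $t$ from the earlier block and $t'$ from the later one. They have the same color and satisfy (5), and $t'-t\ge4l\ge|I|/N_w$. ∎
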